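\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{\bf The Exact Width--Coverage Tradeoff for Polynomial-Time Additive Aggregation of Prediction Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $K$ prediction intervals with a common center, one would like to match the narrowest nonnegative combination of them that has coverage $1-\alpha$. We determine how closely additive aggregation can do so in polynomial time. For each target coverage $1-\beta<1-\alpha$ we give an explicit factor $\rho(\alpha,\beta)$, equal to $(\beta/\alpha)\log\{\beta/(\beta-\alpha)\}$ when $\beta$ is below an explicit threshold. Linear programming followed by a random rescaling attains any larger factor in average width, using $O(K\log K)$ independent observations and no assumption on their common distribution. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time procedure attains a smaller factor with a rule that accepts or rejects each response value through a bounded number of additive tests on the candidates. Such rules include weighted averages, weighted votes, and unions and intersections, under any scalar calibration. In particular, they cannot guarantee any constant factor at coverage $1-\alpha$ itself. If the output must be a single nonrandom vector of nonnegative weights, the exact factor is $\beta/(\beta-\alpha)$ unless $\mathrm{P}=\mathrm{NP}$.
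\end{abstract}

\section{Introduction}

An analyst who needs a prediction interval usually has many to choose from, and different candidates tend to be accurate for different covariate values. A combination can therefore be much narrower than any one of them at the same coverage. The best combination minimizes a linear function, the average width, subject to a coverage constraint that is not convex.

Fan, Ge and Mukherjee \cite{FGM} made this problem tractable with a method called UTOPIA. It finds the narrowest combination that covers \emph{every} training response and then shrinks it to the nominal level. Their width guarantee is relative to a band that covers the response almost surely, which may be far wider than the best band of coverage $1-\alpha$. They ask whether shape and coverage can be learned together. Behind this lies a more basic question:
\begin{center}
\textit{How close can an efficient aggregation method come to the narrowest\\ combination at a given coverage, with no assumption on the distribution?}
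\end{center}
We answer it exactly for additive aggregation around a fixed center. The answer is a curve $\rho(\alpha,\beta)$, given in \eqref{eq:rho}. For example, a randomized $95\%$ interval can be trained to be at most $1.39$ times as wide as the best $97.5\%$ combination, whereas guaranteeing $1.38$ is NP-hard. The threshold is $2\log2$.

Several other ways of combining prediction sets have been studied. They include selection by width \cite{YK}, majority vote \cite{GR}, weighted conformity scores \cite{LZ}, and intersections with optimized levels \cite{Xu}. This literature mainly concerns validity and statistical efficiency. Computational guarantees for small prediction sets are known for other benchmarks, such as unions of intervals \cite{Gao1} and high-dimensional balls \cite{Gao2}.

The closest work comes from optimization and learning theory. Our benchmark is a covering linear program with violations \cite{Qiu}. For such programs Xie and Ahmed \cite{XA} scale the solution of a convex relaxation to obtain the factor $\beta/(\beta-\alpha)$, and they prove inapproximability when only one of the two criteria may be relaxed. To our knowledge, no matching lower bound was known when both are relaxed. Our upper bound combines that relaxation with the random-threshold rounding introduced by Goemans for prize-collecting problems \cite[Section 5.7]{WS}. Our main lower bound builds on Feldman, Guruswami, Raghavendra and Wu \cite{FGRW}, who use moment-matched mixtures to show that learning conjunctions by halfspaces is hard. Ghoshal and Saket \cite{GS} extend their conclusion to functions of several halfspaces.

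These classification results concern only whether a hidden sum is zero. For prediction intervals the sum must reach the residual, and its mean is what one pays. We show that such a sum can be hidden at a negligible cost in its mean, and we find a response distribution on which the rounding is then exactly optimal. In summary:
\begin{enumerate}
\item A procedure based on linear programming attains the factor $\rho(\alpha,\beta)$, up to any fixed accuracy, from $O(K\log K)$ i.i.d.\ observations of any distribution (Theorem \ref{thm:upper}).
\item Any smaller factor is NP-hard to attain by randomized set-valued rules built from a bounded number of additive tests (Theorem \ref{thm:lower}). This is the main result.
\item For a single nonrandom vector of nonnegative weights, any factor below $\beta/(\beta-\alpha)$ is NP-hard, so the factor of \cite{XA} is optimal (Theorem \ref{thm:det}).
\end{enumerate}

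Section \ref{sec:method} describes the procedure. Section \ref{sec:theory} states the upper and lower bounds, and Section \ref{sec:app} draws their consequences. All proofs are in the Appendix.

\section{Aggregation Method}\label{sec:method}

Let $(X,Y)\sim P$ with $Y$ real. We are given a center $m_0(x)$ and finite candidate half-widths $f_1(x),\dots,f_K(x)\ge0$. These are fixed; they may, for instance, have been fitted on separate data. Write $R=|Y-m_0(X)|$ and $f_w=\sum_jw_jf_j$. The benchmark is
\begin{equation}\label{eq:opt}
\OPT(\alpha)=\inf\bigl\{\E f_w(X):\ w\in[0,\infty)^K,\ \Pp(R>f_w(X))\le\alpha\bigr\},
\end{equation}
with $\inf\emptyset=\infty$. The \emph{width} of a possibly randomized prediction set $C(X)$ is $W(C)=\frac12\E|C(X)|$, where $|\cdot|$ is Lebesgue measure. Its \emph{miscoverage} is $\Pp(Y\notin C(X))$. Both average over $(X,Y)$ and the randomization, with the training data held fixed.

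We replace the miscoverage indicator by the relative shortfall
\[
h(z,r)=(1-z/r)_+\quad(r>0),\qquad h(z,0)=0 .
\]
It is convex in $z$, and $0\le h(z,r)\le\ind\{r>z\}$ for $z\ge0$. An outlying response therefore costs at most one, however large it is.

A small average shortfall is turned into coverage by a random multiplier. Let $0<\alpha<\beta<1$. The function $(1+\log t)/t$ decreases from $1$ to $0$ on $[1,\infty)$, so there is a unique $\tau_\alpha>1$ with $1+\log\tau_\alpha=(1-\alpha)\tau_\alpha$. Define
\begin{equation}\label{eq:rho}
\rho(\alpha,\beta)=
\begin{cases}
\dfrac{\beta}{\alpha}\log\dfrac{\beta}{\beta-\alpha},&\text{if }\dfrac{\beta}{\beta-\alpha}\ge\tau_\alpha,\\[2ex]
(1-\beta)\tau_\alpha,&\text{otherwise}.
\end{cases}
\end{equation}
For $\alpha=0.05$, the first case applies up to $\beta\approx0.167$. Put
\begin{equation}\label{eq:const}
\tau=\max\Bigl\{\tau_\alpha,\frac{\beta}{\beta-\alpha}\Bigr\},\quad
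\lambda=\frac{\tau-1-\log\tau}{\alpha},\quad
c=\frac{1-\beta}{1-\alpha-1/\tau},\quad a=\beta-c\alpha .
\end{equation}
Let $V_{\alpha,\beta}$ have mass $a$ at zero and density $c/t^2$ on $[1,\tau]$. In the first case of \eqref{eq:rho} we have $a=0$, and $1/V_{\alpha,\beta}$ is uniform on $[1-\alpha/\beta,1]$.

\begin{lemma}\label{lem:scale}
The law of $V=V_{\alpha,\beta}$ is well defined, $\lambda\ge\tau$, and
\[
\E V=\rho(\alpha,\beta)=\tau-\lambda\beta .
\]
In particular, $\rho$ is continuous. If $Z\ge0$, $\E h(Z,R)\le\alpha$, and $V$ is independent of $(Z,R)$, then $\Pp(R>VZ)\le\beta$.
\end{lemma}

The procedure takes the target level $\beta$, an accuracy $0<\varepsilon<\min\{1/10,\beta/4\}$, and two independent samples $\cD_1,\cD_2$ of $n$ i.i.d.\ observations each. Let $\mathcal A=\{\alpha\in\{0,\varepsilon,2\varepsilon,\dots\}:\alpha+4\varepsilon<\beta\}$.

\medskip\noindent
{\bf Step 1 [Truncation]:} Let $b_j$ be the $\lceil n\varepsilon^2/(4K)\rceil$-th largest value of $f_j$ on $\cD_1$. Set $g_j=\min(f_j,b_j)$ and $g_w=\sum_jw_jg_j$.

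\medskip\noindent
{\bf Step 2 [Linear programming]:} For each $\alpha\in\mathcal A$, compute the value $\hat c_\alpha$ of
\begin{equation}\label{eq:lp}
\min_{w\ge0}\ \frac1n\sum_{i\in\cD_2}g_w(X_i)
\quad\text{subject to}\quad
\frac1n\sum_{i\in\cD_2}h(g_w(X_i),R_i)\le\alpha+2\varepsilon .
\end{equation}
With one slack variable per observation, this is a linear program. If all the programs are infeasible, return the real line. Otherwise let $\hat\alpha$ minimize $\rho(\alpha+4\varepsilon,\beta)\hat c_\alpha$, and let $\hat w$ be the corresponding solution.

\medskip\noindent
{\bf Step 3 [Random rescaling]:} Put $\hat B=\hat c_{\hat\alpha}/\{\varepsilon(1-\varepsilon)\}$. At a new point $x$, draw $V$ from the law of $V_{\hat\alpha+4\varepsilon,\beta}$ and return
\[
\hat C(x)=\bigl\{y:\ |y-m_0(x)|\le V\min(f_{\hat w}(x),\hat B)\bigr\}.
\]

\begin{remark}[Covering every response]
Covering the whole sample and then shrinking has no bounded factor. Let $X$ be uniform on $\{1,2\}$ and $f_j(x)=\ind\{x=j\}$. Let $R=1$, except that $R=M>1$ with conditional probability $\alpha$ when $X=2$. In large samples the covering weights are $(1,M)$. Any shrinkage loses all the responses at $X=1$, so for $\beta<1/2$ the final width is $(1+M)/2$. Yet $\OPT(\alpha)\le1$.
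\end{remark}

\begin{remark}[Squared widths]
In \cite{FGM} the candidates are squared half-widths, and their average is minimized. Replacing the residual $e=Y-m_0(X)$ by $e|e|$ turns that formulation into ours. All three theorems therefore also hold for it, with intervals symmetric about $m_0$ and with width read as average squared half-width.
\end{remark}

\section{Statistical and Computational Properties}\label{sec:theory}

\subsection{Preliminaries}

We first specify the outputs to which the main lower bound applies.

\begin{definition}[$q$-test rule]\label{def:rule}
An \emph{additive test} is a statement of the form $\sum_{j=1}^K\phi_j(f_j(x))\ge\theta$, with arbitrary real functions $\phi_j$. A \emph{$q$-test rule} is a jointly measurable prediction set $C(x,\omega)$, where $\omega$ is an independent random seed, with the following property. For every real $e$ and every $\omega$, the function
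\[
x\mapsto\ind\{m_0(x)+e\in C(x,\omega)\}
\]
is a Boolean function of at most $q$ additive tests. The tests and the Boolean function may depend on $e$ and $\omega$.
\end{definition}

Such a set need not be an interval, and it need not contain $m_0(x)$. The output $\hat C$ of Section \ref{sec:method} is a $1$-test rule. Section \ref{sec:rules} gives further examples.

\subsection{Coverage and width guarantee}

\begin{theorem}\label{thm:upper}
There is a universal constant $C_0$ with the following property. Let $P$ and the candidates be arbitrary, let $\delta\in(0,1)$, and let $n\ge C_0K\varepsilon^{-4}\log(2K/\delta)$. With probability at least $1-\delta$, the rule $\hat C$ has miscoverage at most $\beta$ and
\[
W(\hat C)\le(1+4\varepsilon)\min_{\alpha\in\mathcal A}\ \rho(\alpha+4\varepsilon,\beta)\,\OPT(\alpha).
\]
\end{theorem}

No boundedness, moment or density condition is needed, and the bound has no additive error. Given $\alpha\in(0,\beta)$, take $\varepsilon$ small with $\alpha/\varepsilon$ an integer. Since $\rho$ is continuous, every factor above $\rho(\alpha,\beta)$ is then attained in polynomial time.

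\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
Fix $0<\alpha<\beta<1$, $\varepsilon>0$ and an integer $q\ge1$. There are $\eta>0$ and a polynomial-time map from 3-CNF formulas to aggregation problems such that:
\begin{enumerate}
\item[(a)] if the formula is satisfiable, then $\OPT(\alpha)\le1$;
\item[(b)] if it is not, then every $q$-test rule with miscoverage at most $\beta+\eta$ has width at least $\rho(\alpha,\beta)-\varepsilon$.
\end{enumerate}
In these problems $m_0=0$, the candidates take values in $\{0,1\}$, and $|Y|\le\tau$. The covariate $X$ has finite support, and $Y$ has a piecewise constant density given $X$. The map lists this distribution explicitly.
\end{theorem}

The proof hides a combination that reaches a residual of size $t\ge1$ with probability about $1/t$ and is otherwise usually near zero. Its mean is about one, whatever the value of $t$. Its higher moments would reveal $t$, so we equalize them with rare large values that hardly change the mean. When the formula is unsatisfiable, additive tests are then almost independent of the response. The best rule that is independent of the response has width arbitrarily close to $\rho(\alpha,\beta)$.

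Call a randomized algorithm an \emph{efficient $q$-test learner} if it uses i.i.d.\ observations, runs in time polynomial in $K$, and always returns a $q$-test rule for which membership can be evaluated in polynomial time. Say that it \emph{attains the factor $A$ at $(\alpha,\beta)$} if, for every problem, with probability at least $2/3$ its output has miscoverage at most $\beta$ and width at most $A\cdot\OPT(\alpha)$.

\begin{corollary}\label{cor:main}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix $q\ge1$. For $0<\alpha<\beta<1$, the infimum of the factors attained at $(\alpha,\beta)$ by efficient $q$-test learners is $\rho(\alpha,\beta)$. At $\beta=\alpha$, they attain no constant factor.
\end{corollary}

\subsection{A single vector of weights}

A user may insist on an interval $m_0(x)\pm f_w(x)$ with no randomization. This has a strictly higher price.

\begin{theorem}\label{thm:det}
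Fix rationals $0<\alpha<\beta<1$ and $\varepsilon>0$. Let the law of $(f_1(X),\dots,f_K(X),R)$ be given as a finite list with rational entries, and suppose $\OPT(\alpha)<\infty$. One can find in polynomial time a vector $w\ge0$ with
\[
\Pp(R>f_w(X))\le\beta,\qquad \E f_w(X)\le\frac{\beta}{\beta-\alpha}\,\OPT(\alpha).
\]
It is NP-hard to do so with the factor $\beta/(\beta-\alpha)-\varepsilon$.
\end{theorem}

The algorithmic half is the scaling argument of \cite{XA}. The hardness is the new part.

\section{Applications}\label{sec:app}

\subsection{Common aggregation rules}\label{sec:rules}

Corollary \ref{cor:main} restricts the form of the output, but not how it is trained or calibrated. Write $e=y-m_0(x)$. Each of the following is a $1$-test rule:
\begin{enumerate}
\item the band $|e|\le G(f_w(x))$, with weights of any sign and $G$ monotone, which includes UTOPIA with a fixed center;
\item the weighted vote $\sum_jw_j\ind\{|e|\le s_jf_j(x)\}\ge\theta$, which includes selections, unions and intersections of arbitrarily many rescaled candidates;
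\item the combined score $\sum_jw_jS_j(e,f_j(x))\le\theta$, for real-valued scores $S_j$.
\end{enumerate}
All the parameters may be random. Separate weights for the two endpoints give a $2$-test rule. A half-width computed from $(f_1(x),\dots,f_K(x))$ by a ReLU network with $s$ hidden units gives a $2^{s+1}$-test rule, because the input to each unit is affine once the activation pattern of the earlier units is known. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none of these designs, with $s$ fixed, can be trained efficiently to beat the factor $\rho$.

\subsection{The cost of a $95\%$ interval}

Table \ref{tab} evaluates the two thresholds for $\beta=0.05$. As $\alpha$ approaches $\beta$, the threshold for a single weight vector grows like $1/(\beta-\alpha)$. With randomization it grows only logarithmically.

\begin{table}[h]
\centering
\caption{Exact width factors for an interval with coverage $95\%$.}\label{tab}
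\medskip
\begin{tabular}{lccccc}
\toprule
Coverage of the benchmark & $99\%$ & $97.5\%$ & $96\%$ & $95.5\%$ & $95.1\%$\\
\midrule
Randomized $q$-test rules & $1.12$ & $1.39$ & $2.01$ & $2.56$ & $3.99$\\
One nonnegative weight vector & $1.25$ & $2$ & $5$ & $10$ & $50$\\
\bottomrule
\end{tabular}
\end{table}

One may instead keep the width of the benchmark and give up coverage. The first expression in \eqref{eq:rho} always exceeds one, so $\rho$ crosses one at $1-\beta=1/\tau_\alpha$. At the width of the best $95\%$ combination, the threshold for the coverage that efficient $q$-test learners can guarantee is therefore about $70\%$. These are worst-case figures, and particular distributions may be much easier.

\section{Conclusion and future research}

For additive aggregation around a fixed center, linear programming and a scalar random multiplier give the best worst-case tradeoff between width and coverage available in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A better guarantee requires an assumption on the distribution or a rule outside Definition \ref{def:rule}.

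We do not prove a lower bound for all efficient predictors. The covariate in our hard instances has polynomially many values, so a lookup table escapes them. There are also known obstacles to basing unrestricted learning lower bounds on NP-hardness \cite{ABX}. It remains open whether some unrestricted efficient learner beats $\rho$ on every distribution. It would also be useful to know how the tradeoff changes when the benchmark aggregates the center as well.

\appendix
\section{Appendix: Proofs}

Throughout, $C_1,C_2,\dots$ are positive universal constants.

\subsection{Proof of Lemma \ref{lem:scale}}

Since $\tau\ge\tau_\alpha$, we have $(1-\alpha)\tau\ge1+\log\tau>1$. This gives $\lambda\ge\tau$ and $c>0$. The inequality $a\ge0$ is equivalent to $\tau\ge\beta/(\beta-\alpha)$. The total mass is $a+c(1-1/\tau)=\beta+c(1-\alpha-1/\tau)=1$, and $\E V=c\log\tau$.

If $\tau=\beta/(\beta-\alpha)$, then $c=\beta/\alpha$ and $c(\tau-1)=\tau$. Hence $\tau-\lambda\beta=c\log\tau=\rho$. If $\tau=\tau_\alpha$, then $\lambda=\tau$ and $c=(1-\beta)\tau/\log\tau$, which gives the same identities.

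For $t>0$ we have $\Pp(V<t)=\min\{1,a+c(1-1/t)_+\}$, and also $a+c\ge1$. Therefore $\Pp(Vz<r)\le a+c\,h(z,r)$ for all $z,r\ge0$. Taking expectations gives $\Pp(R>VZ)\le a+c\alpha=\beta$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

We first show that, with probability at least $1-\delta$, for all $j$ and all $w\ge0$,
\begin{gather}
\Pp(f_j>b_j)\le\varepsilon^2/K,\qquad \Pp(f_j\ge b_j)\ge\varepsilon^2/(8K),\label{eq:g1}\\
|\E_ng_j-\E g_j|\le\varepsilon\,\E g_j,\label{eq:g2}\\
|\E_nh(g_w,R)-\E h(g_w,R)|\le\varepsilon.\label{eq:g3}
\end{gather}
Here $\E_n$ is the average over $\cD_2$, while $\Pp$ and $\E$ refer to a new observation.

Let $k=\lceil n\varepsilon^2/(4K)\rceil$, so that $\varepsilon^2/(4K)\le k/n\le\varepsilon^2/(2K)$. The quantile transformation gives $\Pp(f_j>b_j)\le U_{(k)}\le\Pp(f_j\ge b_j)$, where $U_{(k)}$ is the $k$-th smallest of $n$ independent uniform variables. By Chernoff's bound, $U_{(k)}\in[k/(2n),2k/n]$ except with probability $2e^{-k/C_1}$. This gives \eqref{eq:g1}.

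Now condition on a sample $\cD_1$ satisfying \eqref{eq:g1}. Then $0\le g_j\le b_j$ and $\E g_j\ge b_j\varepsilon^2/(8K)$. By Chernoff's bound, \eqref{eq:g2} fails for a given $j$ with probability at most $2\exp\{-n\varepsilon^4/(24K)\}$. The functions $h(g_w(x),r)$ take values in $[0,1]$ and vanish at $r=0$. On $r>0$ they are a fixed monotone function of $g_w(x)/r$, which ranges within a vector space of dimension at most $K$. They thus form a VC-subgraph class of index $O(K)$ \cite[Section 2.6]{VW}. The entropy integral and the bounded differences inequality bound the supremum in \eqref{eq:g3} by $C_2\sqrt{\{K+\log(3/\delta)\}/n}$, except with probability $\delta/3$. A union bound proves the claim when $C_0$ is large.

Assume \eqref{eq:g1}--\eqref{eq:g3}. Outside an event of probability $\varepsilon^2$, we have $g_j(X)=f_j(X)$ for all $j$. So if $w$ is feasible in \eqref{eq:opt}, then $\E h(g_w,R)\le\alpha+\varepsilon^2$, and $w$ is feasible in \eqref{eq:lp}. With \eqref{eq:g2}, this yields
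\begin{equation}\label{eq:chat}
\hat c_\alpha\le(1+\varepsilon)\OPT(\alpha)\qquad(\alpha\in\mathcal A).
\end{equation}
If all the programs are infeasible, then every $\OPT(\alpha)$ is infinite and there is nothing to prove.

Otherwise put $Z=\min(f_{\hat w}(X),\hat B)$. By \eqref{eq:g2}, $\E g_{\hat w}\le\hat c_{\hat\alpha}/(1-\varepsilon)=\varepsilon\hat B$. By Markov's inequality, $Z\ge g_{\hat w}(X)$ except with probability $\varepsilon$. Hence $\E h(Z,R)\le\hat\alpha+4\varepsilon$, and Lemma \ref{lem:scale} gives the coverage. Moreover,
\[
\E Z\le\E g_{\hat w}+\varepsilon^2\hat B\le\frac{1+\varepsilon}{1-\varepsilon}\,\hat c_{\hat\alpha},
\qquad W(\hat C)=\rho(\hat\alpha+4\varepsilon,\beta)\,\E Z .
\]
The choice of $\hat\alpha$, the bound \eqref{eq:chat}, and the inequality $(1+\varepsilon)^2/(1-\varepsilon)\le1+4\varepsilon$ finish the proof. \qed

\subsection{Tools for the lower bounds}

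A \emph{projection game} has finite vertex sets $\mathcal U,\mathcal V$, label sets $[L]$ for $\mathcal U$ and $\Sigma$ for $\mathcal V$, and a rational probability distribution on edges $(u,v,\pi)$, where $\pi:\Sigma\to[L]$. A labeling $\sigma$ satisfies an edge if $\pi(\sigma(v))=\sigma(u)$. The value $\val$ is the largest probability, over labelings, that an edge is satisfied. A random labeling shows that $\val\ge1/L$. The game is \emph{2-to-1} if $|\Sigma|=2L$ and every $\pi$ is two-to-one. We use two published results.

\begin{fact}[2-to-1 games theorem \cite{DKKMS,KMS}]\label{fact:game}
For every $\gamma>0$ there are an integer $L$ and a polynomial-time map from 3-CNF formulas to 2-to-1 games with label sets of sizes $L$ and $2L$, such that $\val\ge1-\gamma$ if the formula is satisfiable and $\val\le\gamma$ otherwise.
\end{fact}

\begin{fact}[Esseen's inequality \cite{Ess}]\label{fact:ess}
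Let $\zeta_1,\dots,\zeta_n$ be independent, and let $\zeta_i'$ be an independent copy of $\zeta_i$. For every interval $I$ of length $b>0$,
\[
\Pp\Bigl(\sum_i\zeta_i\in I\Bigr)\le C_3\,b\,\Bigl(\sum_i\E\min\{(\zeta_i-\zeta_i')^2,b^2\}\Bigr)^{-1/2}.
\]
\end{fact}

An \emph{$N$-star} is obtained by drawing $u$ from its marginal law and then drawing $(v_j,\pi_j)$, $j\le N$, independently given $u$. Suppose that $A_1$ and $A_2$ are conditionally independent random labels whose laws depend only on $v_1$ and $v_2$, respectively. Then
\begin{equation}\label{eq:collide}
\Pp\bigl(\pi_1(A_1)=\pi_2(A_2)\bigr)\le\val .
\end{equation}
Indeed, label each $v$ according to the law of $A_1$, and label each $u$ by an independent draw of $\pi_2(A_2)$ given $u$. The left side is the probability that this random labeling satisfies an edge.

The first lemma equalizes moments at almost no cost in the mean.

\begin{lemma}\label{lem:mask}
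Let $\mathcal T\subset[1,\tau]$ be a finite set of rationals, and let $\eta\in(0,1)$ be rational. There are an integer $B$ and finitely supported rational laws $\nu_t$ on $[\eta,B/2]$, $t\in\mathcal T$, with the following properties. Their first four moments do not depend on $t$, their mean is at most $1+\eta$, and $\nu_t(\{t+\eta\})\ge(1-\eta)/t$.
\end{lemma}

\begin{proof}
Start with mass $(1-\eta)/t$ at $t$ and the remaining mass, which is at least $\eta$, at zero. The $k$-th moment is $(1-\eta)t^{k-1}$. Let $M\ge\tau$ be a large perfect square, and solve the Vandermonde system
\[
\sum_{r=1}^4x_r(t)\,r^k=(1-\eta)(t^{k-1}-1)M^{-k},\qquad k=1,\dots,4.
\]
The right side vanishes for $k=1$, so $|x_r(t)|\le C_4\tau^3M^{-2}$. For $r=1,\dots,4$, move mass $M^{-3/2}-x_r(t)$ from zero to $rM$. For large $M$, these masses are positive and sum to less than $\eta$. The $k$-th moment becomes $1-\eta+M^{k-3/2}\sum_rr^k$, which does not depend on $t$. The mean is $1-\eta+10M^{-1/2}$, which is at most one for large $M$. Finally, shift each law by $\eta$ and take $B=8M+2$.
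\end{proof}

The second lemma is an invariance principle in the spirit of \cite{FGRW}. Esseen's inequality replaces the critical-index analysis used there. Consider bits $\xi_s$ arranged in columns of size $d$. Given a law $\nu$ on $[0,1]$, let $\Pp_\nu$ generate the columns independently: for each column, draw $p\sim\nu$ and then $d$ independent Bernoulli$(p)$ bits.

\begin{lemma}\label{lem:inv}
For all integers $d,q\ge1$ and all $p_0,\eta>0$ there is an integer $\ell$ such that the following holds, whatever the number of columns. Let $\nu,\nu'$ be laws on $[p_0,1/2]$ with the same first four moments. Let $F$ be a Boolean function of $q$ tests $\sum_sw_{ks}\xi_s\ge\theta_k$, with all coefficients nonzero. Suppose that a set $H$ of positions meets each column at most twice and contains, for every $k$, the positions of the $\ell$ largest values of $|w_{ks}|$. Then $|\E_\nu F-\E_{\nu'}F|\le\eta$.
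\end{lemma}

\begin{proof}
Let $\mu_k$ be the $\ell$-th largest value of $|w_{ks}|$. Rescale each test so that $\sum_s\min(w_{ks}^2,\mu_k^2)=1$. Then
\begin{equation}\label{eq:reg}
\mu_k\le\ell^{-1/2},\qquad\sum_{s\notin H}|w_{ks}|^3\le\ell^{-1/2}.
\end{equation}
Put $S_k=\sum_sw_{ks}\xi_s-\theta_k$, and let $\ell^{-1/2}\le b\le1$. Given the values $p$ of all the columns, the bits are independent, and each differs from an independent copy with probability $2p(1-p)\ge p_0$. Since $2b\ge\mu_k$, Fact \ref{fact:ess} gives, under either law,
\begin{equation}\label{eq:anti}
\Pp(|S_k|\le b)\le2C_3b/\sqrt{p_0}.
\end{equation}

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Let $\Psi(z)$ be the multilinear extension of the Boolean function, evaluated at $(\chi(z_k/b))_{k\le q}$. Its third partial derivatives are bounded by $C_5b^{-3}$. We have $F=\Psi(S_1,\dots,S_q)$ unless $|S_k|\le b$ for some $k$.

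The joint law of any four bits of a column is determined by the first four moments of $p$. So $(\xi_s)_{s\in H}$ has the same law under $\nu$ and $\nu'$. Condition on these bits. The columns remain independent. Since at most two bits per column have been fixed, the remaining bits of each column have the same conditional first and second mixed moments under the two laws.

Now change the law of one column at a time, and expand $\Psi$ to second order in the contribution of that column's remaining bits. The terms of order at most two cancel in expectation. By H\"older's inequality and \eqref{eq:reg}, the remainders sum to at most
\[
C_6b^{-3}\sum_{\text{columns }J}\Bigl(\sum_{k\le q}\sum_{s\in J\setminus H}|w_{ks}|\Bigr)^3
\le C_6b^{-3}q^3d^2\ell^{-1/2}.
\]
Together with \eqref{eq:anti}, this gives
\[
|\E_\nu F-\E_{\nu'}F|\le4C_3qb/\sqrt{p_0}+C_6b^{-3}q^3d^2\ell^{-1/2}.
\]
Choose $b$ small and then $\ell$ large.
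\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

{\bf The response.} Take $\tau$ and $\lambda$ from \eqref{eq:const}. By Lemma \ref{lem:scale}, we can choose rationals $\tau'\in(1,\tau]$ and $\lambda'>\lambda$ with $\tau'-\lambda'\beta>\rho-\varepsilon$. Let $Y$ have density
\[
p_Y(y)=\frac12\Bigl(1-\frac{\tau'-1}{\lambda'}\Bigr)\ind\{|y|\le1\}+\frac1{2\lambda'}\ind\{1<|y|\le\tau'\}.
\]
Since $\lambda'\ge\tau'$,
\begin{equation}\label{eq:dens}
\lambda'p_Y(y)\ge1/2\qquad\text{for }|y|\le\tau'.
\end{equation}
Let $\mathcal T$ be a finite rational grid of $[1,\tau']$ containing both endpoints. Let $T=T(Y)$ be the smallest grid point that is at least $|Y|$. As the mesh tends to zero,
\[
\E(1-1/T)\longrightarrow\frac{\tau'-1-\log\tau'}{\lambda'}\le\frac{\alpha\lambda}{\lambda'}<\alpha .
\]
We can therefore fix the grid, and then a rational $\eta\in(0,1)$, so that
\begin{equation}\label{eq:eta}
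\E(1-1/T)+3\eta\le\alpha,\qquad\frac{\tau'-\lambda'\beta-3\lambda'\eta}{1+\eta}\ge\rho-\varepsilon .
\end{equation}

\medskip\noindent
{\bf The candidates.} Take $\nu_t$ and $B$ from Lemma \ref{lem:mask}, and let $N=\lceil B^2/\eta^3\rceil$. Take $\ell$ from Lemma \ref{lem:inv} with $d=2N$ and $p_0=\eta/B$. Apply Fact \ref{fact:game} with $\gamma=\eta/(Nq\ell)^2$. All these constants are independent of the formula.

Given $Y$, generate $X$ as follows. Draw an $N$-star, and independently draw $Z_1,\dots,Z_L$ i.i.d.\ from $\nu_T$. Then draw conditionally independent bits
\[
\xi_{j,s}\sim\mathrm{Bernoulli}(Z_{\pi_j(s)}/B),\qquad j\le N,\ s\in\Sigma.
\]
Let $X$ consist of the star and the bits. It depends on $Y$ only through $T$. The center is zero, and the candidates are
\[
f_{j,v,s}(X)=\ind\{v_j=v\}\,\xi_{j,s},\qquad j\le N,\ v\in\mathcal V,\ s\in\Sigma .
\]
Since $N$ and $L$ are constants, the distribution can be listed in polynomial time.

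\medskip\noindent
{\bf Case 1: the formula is satisfiable.} Let $\sigma$ satisfy an edge with probability at least $1-\gamma$. Put $w_{j,v,s}=(B/N)\ind\{s=\sigma(v)\}$. Every bit has mean $\E Z_1/B$, so $\E f_w=\E Z_1\le1+\eta$.

Except with probability $N\gamma\le\eta$, all the edges of the star are satisfied. In that case, given $Z=Z_{\sigma(u)}$, the variable $f_w$ is $B/N$ times a Binomial$(N,Z/B)$ variable. Its mean is $Z$ and its variance is at most $B^2/N\le\eta^3$. By Chebyshev's inequality, $f_w\ge Z-\eta$ except with probability $\eta$. Also, $\Pp(Z=T+\eta\mid T)\ge1/T-\eta$. Thus, by \eqref{eq:eta},
\[
\Pp(|Y|>f_w)\le\Pp(T>f_w)\le\E(1-1/T)+3\eta\le\alpha .
\]
Hence $\OPT(\alpha)\le1+\eta$.

\medskip\noindent
{\bf Case 2: the formula is unsatisfiable.} We first show that every Boolean function $F$ of $q$ additive tests satisfies
\begin{equation}\label{eq:blind}
|\E(F\mid T=t)-\E F|\le2\eta\qquad(t\in\mathcal T).
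\end{equation}
The candidates are binary, so test $k$ is linear in them, with coefficients $w^k_{j,v,s}$. Since the cube is finite, we can lower its threshold slightly and then perturb its coefficients without changing the test. We may thus assume that the coefficients are nonzero and have distinct absolute values.

Note that $L\ge1/\gamma\ge\ell$. For each $(j,v)$, let $I_{j,v}$ be the union, over $k\le q$, of the $\ell$ labels $s$ with the largest $|w^k_{j,v,s}|$. Then $|I_{j,v}|\le q\ell$. Call a star \emph{good} if the sets $\pi_j(I_{j,v_j})$, $j\le N$, are pairwise disjoint. Applying \eqref{eq:collide} to uniform labels from two of these lists shows that their projections meet with probability at most $(q\ell)^2\gamma$. So a star is good except with probability $(Nq\ell)^2\gamma=\eta$.

Fix a good star. Arrange the bits in the columns $\{(j,s):\pi_j(s)=i\}$, $i\in[L]$, each of size $2N$. Given $T=t$, they have the law $\Pp_\nu$ of Lemma \ref{lem:inv}, where $\nu$ is $\nu_t$ scaled by $1/B$. Let $H=\{(j,s):s\in I_{j,v_j}\}$. A coefficient that is among the $\ell$ largest of a test on this star is also among the $\ell$ largest with its own $j$, so $H$ contains its position. Since the star is good and the projections are two-to-one, $H$ meets each column at most twice. Lemma \ref{lem:inv} shows that, given the star, the mean of $F$ changes by at most $\eta$ between any two values of $T$. The star is independent of $T$, so \eqref{eq:blind} follows.

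Now let $C$ be a $q$-test rule, and put $\psi(y)=\Pp(y\in C(X,\omega))$. Applying \eqref{eq:blind} for each $y$ and $\omega$ gives
\[
\Pp(Y\in C)=\int p_Y(y)\,\Pp\bigl(y\in C\mid T=T(y)\bigr)\,dy\le\int p_Y(y)\psi(y)\,dy+2\eta .
\]
Also, $W(C)=\frac12\int\psi$. Using \eqref{eq:dens} and $0\le\psi\le1$, we obtain
\begin{align*}
W(C)+\lambda'\Pp(Y\notin C)
&\ge\lambda'(1-2\eta)-\int_{-\tau'}^{\tau'}\Bigl(\lambda'p_Y(y)-\frac12\Bigr)\psi(y)\,dy\\
&\ge\lambda'(1-2\eta)-(\lambda'-\tau')=\tau'-2\lambda'\eta .
\end{align*}
If the miscoverage is at most $\beta+\eta$, then $W(C)\ge\tau'-\lambda'\beta-3\lambda'\eta$.

Finally, divide $Y$ by $1+\eta$. The class of $q$-test rules is invariant under this change of scale. Case 1 gives (a), and Case 2 with \eqref{eq:eta} gives (b). \qed

\subsection{Proof of Corollary \ref{cor:main}}

Theorem \ref{thm:upper} shows that the infimum is at most $\rho$. Suppose that a learner attains $\rho-\varepsilon$ with $0<\varepsilon<\rho$. Given a formula, construct the problem of Theorem \ref{thm:lower} with accuracy $\varepsilon/2$. Run the learner on simulated observations, generating the digits of each response as they are read. Intersect its output with $[-\tau,\tau]$. The result is a $q$-test rule with the same miscoverage and no larger width.

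By Monte Carlo, estimate its miscoverage to within $\eta/3$ and its width to within $\varepsilon/5$, with failure probability at most $0.01$. Accept if the estimates are at most $\beta+\eta/2$ and $\rho-3\varepsilon/4$. By (a), a satisfiable formula is accepted with probability greater than $0.6$. By (b), an unsatisfiable one is accepted with probability at most $0.01$. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$.

A factor attained at $(\alpha,\alpha)$ is also attained at $(\alpha,\beta)$ for all $\beta>\alpha$. The last claim follows because $\rho(\alpha,\beta)\to\infty$ as $\beta\downarrow\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:det}}

{\bf The algorithm.} Minimize $\E f_w$ subject to $w\ge0$ and $\E h(f_w,R)\le\alpha$. The value is at most $\OPT(\alpha)$. If $R>\beta f_w/(\beta-\alpha)$, then $h(f_w,R)>\alpha/\beta$. By Markov's inequality, this has probability at most $\beta$. So it suffices to multiply the solution by $\beta/(\beta-\alpha)$.

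\medskip\noindent
{\bf Reduction to a tail bound.} For any rationals $t>1$ and $\eta\in(0,1)$, we shall map formulas to candidates in polynomial time so that:
\begin{enumerate}
\item[(i)] if the formula is satisfiable, some $w\ge0$ has $\E f_w=1$ and $\Pp(f_w\ge t)\ge1/t-\eta$;
\item[(ii)] otherwise, every $w\ge0$ has $\Pp(f_w>(1+\eta)\E f_w)\le\eta$.
\end{enumerate}
To see that this suffices, choose $t$ slightly below $\beta/(\beta-\alpha)$, and a rational $\beta'\in(\beta,1)$ with $\beta'(1-1/t)<\alpha$. Take $\eta$ so small that
\[
\beta'(1-1/t+\eta)\le\alpha,\qquad\eta<1-\frac{\beta}{\beta'},\qquad\frac t{1+\eta}>\frac\beta{\beta-\alpha}-\varepsilon .
\]
Independently of $X$, let $R=t$ with probability $\beta'$ and $R=0$ otherwise. In case (i), $\OPT(\alpha)\le1$. In case (ii), miscoverage at most $\beta$ requires $\Pp(f_w\ge t)\ge1-\beta/\beta'>\eta$, and hence $\E f_w\ge t/(1+\eta)$. The miscoverage and width of a given $w$ are computable in polynomial time, so an algorithm with the smaller factor would decide satisfiability.

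\medskip\noindent
{\bf A mixing game.} Let $B=\lceil11t/\eta^3\rceil$, $N_*=B^{2B}$ and $\gamma=1/(BN_*^2)$. We modify the game of Fact \ref{fact:game} so that, for all real functions $g$,
\begin{equation}\label{eq:mix}
\Var\bigl(\E[g(v)\mid u]\bigr)\le\gamma\Var(g(v)).
\end{equation}
We use the familiar device of hiding a vertex among dummies (compare \cite{FK,Mos}). Replace $v$ by a tuple of $r=1/\gamma$ vertices, with $v$ in a uniformly random position and the other entries drawn independently from the marginal law of $v$. A label of the tuple is a tuple of labels, and the new projection applies $\pi$ at the chosen position.

The value is unchanged. An old labeling extends coordinatewise, and a new labeling gives a random old one by drawing the position and the dummies. To check \eqref{eq:mix}, note that the entries of the tuple are i.i.d. Let $g_i$ be the conditional mean of $g-\E g$ given entry $i$. These are projections onto orthogonal subspaces, so $\sum_i\E g_i^2\le\Var(g)$. The conditional mean of $g-\E g$ given $u$ is $r^{-1}\sum_i\E[g_i(v)\mid u]$, with $v$ the original vertex. By Jensen's inequality its second moment is at most $r^{-1}\sum_i\E g_i^2$, which proves \eqref{eq:mix}. From now on we use the modified game.

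\medskip\noindent
{\bf The candidates.} Draw $k$ uniformly from $\{1,\dots,B\}$, put $N=B^{2k-1}$, and draw an $N$-star. Independently, draw $Z_1,\dots,Z_L$ i.i.d., each equal to $t$ with probability $1/t$ and to zero otherwise. Let $X$ record all these choices, and set
\[
f_{v,s}(X)=\frac1N\sum_{j\le N}\ind\{v_j=v\}\,Z_{\pi_j(s)} .
\]
This distribution has polynomial size. Writing $\bar w(v)=\sum_sw_{v,s}$, we have $\E f_w=\E\bar w(v)$.

For (i), take $w_{v,s}=\ind\{s=\sigma(v)\}$ for an optimal labeling $\sigma$. Then $\E f_w=1$, and $f_w=Z_{\sigma(u)}$ except with probability $N_*\gamma\le\eta$.

For (ii), the case $\E f_w=0$ is trivial, so assume $\E\bar w(v)=1$. Call $v$ \emph{light} if $\bar w(v)\le N/B$, \emph{heavy} if $\bar w(v)>NB$, and \emph{medium} otherwise. By Markov's inequality, the star contains a heavy vertex with probability at most $1/B$. The medium ranges $(B^{2k-2},B^{2k}]$ are disjoint for different $k$. Hence the contribution of medium vertices to $f_w$ has mean at most $1/B$, and it exceeds $\eta/2$ with probability at most $2/(B\eta)$.

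It remains to treat the light vertices. Fix $k$, and let $w'$ agree with $w$ on light vertices and vanish elsewhere. Their contribution is $N^{-1}\sum_jG_j$, where
\[
G_j=\sum_{i\le L}D_{ji}Z_i,\qquad D_{ji}=\sum_{s\in\pi_j^{-1}(i)}w'_{v_j,s}.
\]
We have $\E G_j\le1$ and $0\le G_j\le tN/B$, so $\Var(G_j)\le tN/B$. Since $\E Z_i=1$ and $\Var(Z_i)=t-1$,
\[
\mathrm{Cov}(G_1,G_2)=\Var\bigl(\E[\bar w'(v)\mid u]\bigr)+(t-1)\,\E\sum_iD_{1i}D_{2i}\le tN^2\gamma .
\]
Here we used $\bar w'\le N$, with \eqref{eq:mix} for the first term and \eqref{eq:collide} for the second. In \eqref{eq:collide}, labels are drawn with probabilities proportional to $w'_{v,s}$, and arbitrarily if these all vanish. The light contribution therefore has mean at most one and variance at most $2t/B$. By Chebyshev's inequality, it exceeds $1+\eta/2$ with probability at most $8t/(B\eta^2)$. Altogether,
\[
\Pp(f_w>1+\eta)\le\frac1B+\frac2{B\eta}+\frac{8t}{B\eta^2}\le\frac{11t}{B\eta^2}\le\eta .
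\]
This proves (ii) and the theorem. \qed

\end{document}
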